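\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\En}{\mathsf{En}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Sp}{\operatorname{Span}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{List-Recovery of Random Linear Codes with\\ Quasi-Polynomial Dependence on the Field Size}
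\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doron, Mosheiff, Resch, and Ribeiro proved that a random linear code over $\F_q$ of rate $\eps$ below capacity is list-recoverable with output list size $L\le C/\eps$, from erasures over prime fields and from errors over all fields. Their bounds on $C$ are exponential in the input list size $\ell$, and they asked whether the dependence on $\ell$ and $q$ can be improved.

We make this dependence quasi-polynomial. The following bounds hold with high probability, for every $\eps>0$ and all sufficiently large block lengths.
\begin{itemize}
\item For erasures over prime fields, when $\ell\ge2$ and both $\ell/q$ and the erasure fraction are bounded away from $1$, we prove $L\le q^{O(\log^2\ell)}/\eps$. The previous bound was $q^{O(\ell\log q)}/\eps$.
\item For errors over arbitrary fields, when the error fraction is bounded away from $0$ and $1-\ell/q$, we prove $L\le q^{O(\log 2\ell)}/\eps$. The previous bound was $q^{\ell\cdot\polylog q}/\eps$.
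\end{itemize}
The exponent in the second bound cannot be improved in general. Over large fields of characteristic two, for $2\le\ell\le q^{1-\Omega(1)}$ and $\eps=1/\log q$, a random linear code requires $L\ge q^{\Omega(\log\ell)}$.
\end{abstract}

\section{Introduction}

In list-recovery, a receiver learns a set $T_i\subseteq\F_q$ of candidates for each position $i$ of a transmitted codeword, and must list all codewords that fit these sets. A code $\cC\subseteq\F_q^n$ is \emph{$(\rho,\ell,L)$-list-recoverable from errors} if, whenever all $|T_i|\le\ell$, at most $L$ codewords lie in the ball
\[
B_\rho(T_1\times\dots\times T_n)=\{x\in\F_q^n: x_i\notin T_i\text{ for at most $\rho n$ indices }i\}.
\]
It is \emph{$(\alpha,\ell,L)$-list-recoverable from erasures} if at most $L$ codewords lie in $T_1\times\dots\times T_n$ whenever $|T_i|\le\ell$ for all but at most $\alpha n$ indices. Taking $\ell=1$ gives list-decoding.

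Each model has a capacity $R^*=1-h/\log q$ (see \cite{Res20,DMRR25}), where logarithms are natural and
\begin{equation}\label{eq:h}
h=\begin{cases}
\alpha\log q+(1-\alpha)\log\ell&\text{for erasures,}\\[2pt]
\rho\log\frac{q-\ell}{\rho}+(1-\rho)\log\frac{\ell}{1-\rho}&\text{for errors.}
\end{cases}
\end{equation}
At rate $R^*-\eps$, a plain random code has $L=O(\ell/\eps)$. For a random \emph{linear} code, the argument of Zyablov and Pinsker \cite{ZP81} gives only $L=q^{O(\ell/\eps)}$. Doron, Mosheiff, Resch, and Ribeiro \cite[Theorems 3.5 and 4.7]{DMRR25} removed the exponential dependence on $1/\eps$. With the radius bounded away from its extreme values, they obtained
\[
L\le \frac{q^{O(\ell\log q)}}{\eps}\quad\text{(erasures, $q$ prime)},
\qquad
L\le \frac{q^{\ell\cdot\polylog q}}{\eps}\quad\text{(errors, any $q$)}.
\]
Their first open problem asks for better upper bounds, or new lower bounds, in terms of $\ell$ and $q$. We give both.

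\paragraph{Prior work.}
The proof in \cite{DMRR25} extends the analysis of list-decoding by Guruswami, H{\aa}stad, and Kopparty \cite{GHK11}. Much more is now known for $\ell=1$. For fixed $q$ and $\rho$, Yuan and Zhu \cite{YZ26} and Silas \cite{Sil26} determined the list size up to an additive constant. Kumar and Mon \cite{KM26} proved the uniform bound $O(q/\eps)$, and Yuan and Zhu proved $O(q/(\eps\log q))$. Epelbaum, Leonov, and Mosheiff \cite{ELM26} showed that $O(1/\eps)$ does not hold uniformly in $q$ and $\rho$.

For $\ell\ge2$, recent progress near capacity concerns large fields. Improving on Li and Shagrithaya \cite{LS25}, Brakensiek, Chen, Dhar, and Zhang \cite{BCDZ25} obtained $L\le(\ell/(R+\eps))^{O(1+R/\eps)}$ at rate $R$ and radius $1-R-\eps$. These results and their refinements (see \cite[Table 2]{BCC+26}) need $q$ to be at least exponential in $1/\eps$, so they do not reach gaps $\eps\ll1/\log q$. To our knowledge, the bounds of \cite{DMRR25} remain the best published ones for such gaps.

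As for lower bounds, Guruswami et al.\ \cite{GLM+22} used subfields to show that random linear codes can need $L\ge\ell^{\Omega(1/\eps)}$ when there are no errors. Chen and Zhang \cite{CZ25} proved $L\ge\ell^{\Omega(R/\eps)}$ at radius $1-R-\eps$ for Reed--Solomon codes and their relatives, and \cite{LS25} extended this to all linear codes.

\subsection{Our Contribution}

Fix $\gamma\in(0,1/2)$. \emph{Throughout, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\gamma$.} The block length $n$ is sufficiently large in terms of all other parameters, and $0<\eps<R^*$.

\paragraph{List-recovery from erasures over prime fields.}
Our first result replaces the exponent $\ell\log q$ by $\log^2\ell$.

\begin{theorem}[erasures; see Theorem~\ref{thm:erasures}]\label{thm:erasures-intro}
Let $q$ be prime, $2\le\ell\le(1-\gamma)q$, and $0\le\alpha\le1-\gamma$. A random linear code of rate $R^*-\eps$ is with high probability $(\alpha,\ell,q^{O(\log^2\ell)}/\eps)$-list-recoverable from erasures.
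\end{theorem}

\paragraph{List-recovery from errors.}
Our second result holds over every field and has a smaller exponent.

\begin{theorem}[errors; see Theorem~\ref{thm:errors}]\label{thm:errors-intro}
Let $q$ be a prime power, $\ell\ge1$, and $\gamma\le\rho\le1-\ell/q-\gamma$. A random linear code of rate $R^*-\eps$ is with high probability $(\rho,\ell,q^{O(\log2\ell)}/\eps)$-list-recoverable from errors.
\end{theorem}

\paragraph{Lower bounds.}
The exponent in Theorem~\ref{thm:errors-intro} is tight up to a constant factor for a wide range of parameters.

\begin{theorem}[lower bound; see Theorem~\ref{thm:lower}]\label{thm:lower-intro}
Let $q$ be a sufficiently large power of two, $2\le\ell\le q^{1-\gamma}$, $\gamma\le\rho\le1-\ell/q-\gamma$, and $\eps\le1/\log q$. With high probability, a random linear code of rate $R^*-\eps$ is $(\rho,\ell,L)$-list-recoverable from errors only if $L\ge q^{\Omega(\log\ell)}$.
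\end{theorem}

For these $q,\ell,\rho$, the least $C$ such that $L\le C/\eps$ holds for all $\eps$ is therefore
\[
C=q^{\Theta(\log\ell)}.
\]
In particular, the uniform bounds for list-decoding, which are polynomial in $q$, have no analogue for list-recovery that is polynomial in $q$ and $\ell$. For bounded $\ell\ge2$ and large $q$, Theorem~\ref{thm:lower} also shows that $C=q^{\Theta(1)}$ in the settings of both Theorem~\ref{thm:erasures-intro} and Theorem~\ref{thm:errors-intro}.

\begin{remark}[comparison to \cite{DMRR25}]
Our failure probability is $q^{-\eps n/2}$, whereas theirs is $q^{-n}$, and we need larger block lengths. We also do not track the dependence on $\gamma$. For $\ell=1$, Theorem~\ref{thm:errors-intro} is weaker than \cite{KM26,YZ26}.
\end{remark}

\subsection{Technical Overview}

The analyses in \cite{GHK11,DMRR25} extract from a large list a \emph{$2$-increasing chain}, in which each vector involves two new basis elements. The chain is only logarithmic in the size of the list, which causes the exponential loss. We keep the idea of two new basis elements, but ask only for a coefficient matrix with two disjoint invertible blocks. The mixing estimates of \cite{DMRR25}, recast in terms of additive energy, bound the number of rows of such a matrix. A greedy argument then covers any list by $O(\ell/\eps)$ subspaces of dimension $O(\ell\log q)$.

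The main task is to bound the number of list elements in one such subspace $V$. We view each coordinate as a linear functional on $V$. In a random linear code, the restriction of a random coordinate to any $U\le V$ has entropy at least $h\dim U$. This is the condition on implied types of Mosheiff et al.\ \cite{MRR+20}. On the other hand, most coordinates are constant on a noticeable fraction of the list. If the list is well spread, random points from that fraction nearly span it and nearly determine the functional. This gives a description of the coordinate that is too short. So the list must concentrate on a smaller subspace, and we recurse.

Passing to dense low-dimensional subsets goes back to Rudra and Wootters \cite{RW18}. Our sampling step is dual to the pruning argument of Kopparty et al.\ \cite{KRSW18}, and our notion of spread is a subspace analogue of the one used for sunflowers \cite{ALWZ21}.

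The plain recursion is too lossy for Theorem~\ref{thm:errors-intro}, and it gives no saving at all for erasures. In both cases we compare a list $A$ with a sublist $B$ of smaller dimension. The values of a coordinate on $B$ already reveal most of its input list, so its values on $A$ are cheaper to describe.

\paragraph{List-recovery from erasures.}
Once the input list is known, the additive energy bound for prime fields gives a constant saving per dimension. As a result, the recursion takes only $O(\log q)$ steps in each dyadic range of codimensions.

\paragraph{List-recovery from errors.}
We assign each list an \emph{excess}, which measures how far its entropy exceeds the cost of the sampling description. With excess $\lambda$, shrinking the dimension by a constant factor costs a factor $q^{O(\log(2\ell)/\lambda)}$ in size. Comparing $A$ with its sublists shows that the excess can be doubled in each round. The exponents then form a geometric series.

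\subsection{Open Problems}
\begin{itemize}
\item Over prime fields our lower bound is only $q^{\Omega(1)}$. Is $L\le q^{O(1)}/\eps$ there, for errors or for erasures?
\item What is the best constant when $\ell=q^{1-o(1)}$?
\item Does Theorem~\ref{thm:lower-intro} hold for every linear code?
\end{itemize}

\section{Preliminaries}

\subsection{Notation}

For $A\subseteq\F_q^n$ we write $\dim A=\dim\Sp A$. The \emph{density} of $B$ in $A$ is $|A\cap B|/|A|$. A \emph{fiber} of a function on $A$ is a nonempty set on which the function takes one given value, and which contains all points with that value. Entropy and the divergence $\KL$ use natural logarithms, and $0\log0=0$. The symbol $\E_i$ denotes the average over $i\in[n]$.

\subsection{The Random Code Model}

A random linear code of rate $R$ is the kernel of a uniformly random matrix over $\F_q$ with $n$ columns and $\lceil(1-R)n\rceil$ rows. For $R=R^*-\eps$, any $k$ fixed linearly independent vectors all lie in the code with probability at most
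\begin{equation}\label{eq:contain}
e^{-hkn}q^{-\eps kn}.
\end{equation}

\subsection{List-Recovery Notions}

\begin{definition}[regimes and targets]
In the \emph{erasure regime}, $q$ is prime, $2\le\ell\le(1-\gamma)q$, and $0\le\alpha\le1-\gamma$. A \emph{target} is a set $T_1\times\dots\times T_n$ in which $\lfloor\alpha n\rfloor$ sides equal $\F_q$ (these coordinates are \emph{erased}) and the others have size $\ell$.

In the \emph{error regime}, $q$ is a prime power, $\ell\ge1$, and $\gamma\le\rho\le1-\ell/q-\gamma$. A \emph{target} is a ball $B_\rho(T_1\times\dots\times T_n)$ with all $|T_i|=\ell$.
\end{definition}

List-recoverability means that every target contains at most $L$ codewords. There are at most $q^{(\ell+1)n}$ targets, and a translate of a target is a target.

\subsection{Additive Energy}

For a finite subset $S$ of an abelian group, let $\En(S)=|\{(x,y,z)\in S^3:x+y-z\in S\}|$. We use the following consequence of a theorem of Lev \cite{Lev01}.

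\begin{lemma}[{\cite[Lemma 3.2]{DMRR25}}]\label{lem:lev}
Let $q$ be prime and let $S_1,S_2,S_3\subseteq\F_q$ have size $\ell$, where $2\le\ell<q$. For independent uniform $x\in S_1$ and $y\in S_2$, the probability that $x+y\in S_3$ is at most $13/16$ if $\ell\le2q/3$, and at most $1-(q-\ell)(2\ell-q)/\ell^2$ otherwise.
\end{lemma}

In the erasure regime, both bounds are at most $1-\gamma/6$. Enlarging $T$ to size $\ell$ and taking $S_1=S_2=T$, $S_3=T+z$, we get
\begin{equation}\label{eq:energyT}
\En(T)\le e^{-\gamma/6}\ell^3\qquad\text{for all }T\subseteq\F_q\text{ with }|T|\le\ell.
\end{equation}
The next lemma is an energy form of the mixing results of \cite{DMRR25}.

\begin{lemma}\label{lem:energy}
Let $\eta=\gamma^4/12$. In either regime, every target $S$ has $|S|\le e^{hn}$ and $\En(S)\le e^{(3h-2\eta)n}$.
\end{lemma}
\begin{proof}
For erasures, size and energy are multiplicative, and \eqref{eq:energyT} applies to at least $\gamma n$ coordinates.

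For errors, put $\beta=\rho/(1-\ell/q)\le1-\gamma$. Let $\nu$ be the product distribution whose $i$th coordinate is uniform on $\F_q$ with probability $\beta$ and uniform on $T_i$ otherwise. This coordinate gives mass $(1-\rho)/\ell$ to each element of $T_i$, and the smaller mass $\rho/(q-\ell)$ to every other element. So $\nu(x)\ge e^{-hn}$ for $x\in S$, which bounds $|S|$.

Let $x,y,z\sim\nu$ be independent. If $x_i$ or $y_i$ is drawn from all of $\F_q$, then $x_i+y_i-z_i$ is uniform. So it lies outside $T_i$ with probability at least $\beta(2-\beta)(1-\ell/q)\ge\rho+\gamma^2$. By Hoeffding's inequality, $\Pr[x+y-z\in S]\le e^{-2\gamma^4n}$. This probability is at least $e^{-3hn}\En(S)$.
\end{proof}

\subsection{Entropy of Subspaces}

Let $X_i(v)=v_i$ be the $i$th coordinate functional. For a subspace $U\le\F_q^n$, let $H(U)$ be the entropy of $X_i|_U$ for uniform $i\in[n]$. For a set $A$, let $H(A)=H(\Sp A)$.

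We bound entropies as follows. Let $W\le U$, and give each coordinate $i$ a label $\theta_i$ from a set of size $N$. Suppose that among the coordinates with label $\theta$ and any given restriction to $W$, there are at most $N_\theta$ different restrictions to $U$. Then the chain rule gives
\begin{equation}\label{eq:label}
H(U)\le H(W)+\log N+\E_i\log N_{\theta_i}.
\end{equation}

\begin{definition}
A subspace $V$ is \emph{entropic} if $H(U)\ge h\dim U$ for every $U\le V$.
\end{definition}

The following is the first-moment direction of the threshold theorem of \cite{MRR+20}.

\begin{lemma}\label{lem:entropic}
Fix $D$. With probability at least $1-q^{-2\eps n/3}$, every subspace of dimension at most $D$ of a random linear code of rate $R^*-\eps$ is entropic.
\end{lemma}
\begin{proof}
If the columns of an $n\times k$ matrix form a basis of $U$, then $H(U)$ is the entropy of the empirical distribution of its rows. There are at most $(n+1)^{q^k}$ such distributions, and one of entropy less than $hk$ arises from at most $e^{hkn}$ matrices. By \eqref{eq:contain}, the failure probability is at most $\sum_{1\le k\le D}(n+1)^{q^k}q^{-\eps kn}$.
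\end{proof}

\section{Reduction to Low-Dimensional Subspaces}

This section contains the two tools that are common to both regimes.

\subsection{Covering the Output List}

\begin{definition}
A $t\times d$ matrix is \emph{doubly independent} if it has two disjoint sets of $t$ columns, each forming an invertible matrix. This includes the matrix with no rows.
\end{definition}

\begin{lemma}\label{lem:double}
Let $G$ be a finite vector space over $\F_q$, and let $S\subseteq G$ satisfy $|S|\le N$ and $\En(S)\le\theta^2N^3$. Let $M\in\F_q^{t\times d}$ be doubly independent and let $y\in G^t$. Then at most $\theta^tN^d$ tuples $x\in S^d$ satisfy $Mx+y\in S^t$.
\end{lemma}
\begin{proof}
Let $I,J$ be the two column sets, and fix the entries of $x$ outside $I\cup J$ in at most $N^{d-2t}$ ways. The sets $P=M_IS^t$ and $P'=M_JS^t$ are images of $S^t$ under automorphisms, so each has energy $\En(S)^t$. Let $r(z)$ count the pairs in $P\times P'$ with sum $z$. By Cauchy--Schwarz,
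\[
\sum_zr(z)^2\le\sqrt{\En(P)\En(P')}\le\theta^{2t}N^{3t}.
\]
We must sum $r(z)$ over a translate of $S^t$. By Cauchy--Schwarz again, the sum is at most $N^{t/2}\theta^tN^{3t/2}=\theta^tN^{2t}$.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $M\in\F_q^{t\times d}$ be doubly independent, with $d\ge1$. There is a subspace $U\le\F_q^d$ of dimension at most $3t$ such that appending to $M$ any row $v\notin\bigcup_{j\in[d]}(U+\F_qe_j)$ gives a doubly independent matrix. Here $e_1,\dots,e_d$ is the standard basis.
\end{lemma}
\begin{proof}
Let $I,J$ be the two column sets, and let $U$ be spanned by the rows of $M$ and by the $e_j$ with $j\in I\cup J$. Subtract combinations of rows of $M$ from $v$ to get a vector $v'$ that vanishes on $I$ and a vector $v''$ that vanishes on $J$. By the assumption on $v$, each has at least two nonzero entries outside $I\cup J$. So there are distinct $j',j''\notin I\cup J$ with $v'_{j'}\ne0$ and $v''_{j''}\ne0$. The column sets $I\cup\{j'\}$ and $J\cup\{j''\}$ give invertible submatrices of the extended matrix.
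\end{proof}

\begin{proposition}\label{prop:cover}
There is $D=O(\ell\log q)$ such that, in either regime, a random linear code $\cC$ of rate $R^*-\eps$ has the following property with probability at least $1-q^{-\eps n/2}$. For every target $S$, the set $\cC\cap S$ is covered by at most $(\ell+3)/\eps$ entropic subspaces of dimension at most $D$.
\end{proposition}
\begin{proof}
Put $d^*=\lceil(\ell+2)/\eps\rceil\le(\ell+3)/\eps$, $t=\lceil(\ell+3)(\log q)/\eta\rceil$, and $D=3t$. By \eqref{eq:contain} and Lemma~\ref{lem:energy}, the probability that some target contains $d^*$ independent codewords is at most $q^{(\ell+1)n-\eps d^*n}\le q^{-n}$.

Next consider the event that, for some target $S$ and some $d<d^*$, there are independent codewords $b=(b_1,\dots,b_d)\in S^d$ and a doubly independent $M\in\F_q^{t\times d}$ with $Mb\in S^t$. By Lemmas~\ref{lem:energy} and~\ref{lem:double} and \eqref{eq:contain}, its probability is at most
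\[
q^{(\ell+1)n}\cdot d^*q^{td^*}\cdot e^{-\eta tn}\le q^{-n}.
\]
Assume that neither event occurs and that the conclusion of Lemma~\ref{lem:entropic} holds. This has probability at least $1-q^{-\eps n/2}$.

Fix $S$, and choose a basis $b_1,\dots,b_d\in\cC\cap S$ of $\Sp(\cC\cap S)$. We have $d<d^*$, and we may assume $d\ge1$. Greedily build a doubly independent matrix whose rows are coordinate vectors of elements of $\cC\cap S$ in this basis. The process stops with fewer than $t$ rows. By Lemma~\ref{lem:extend}, there is then $U\le\cC$ of dimension at most $3(t-1)$ such that $\cC\cap S\subseteq\bigcup_j(U+\F_qb_j)$.
\end{proof}

For the upper bounds it remains to prove deterministic statements. In Sections~\ref{sec:erasures} and~\ref{sec:errors} we fix an entropic subspace $V$ of dimension at most $D$. A \emph{list} is a nonempty subset of $V$ that lies in a target. We write $T_1,\dots,T_n$ for the sides of that target, and we use the same target for sublists. Translating a list and its target by an element of $V$ gives another list.

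\subsection{Counting Linear Functionals}

\begin{lemma}\label{lem:count}
Let $A$ be a nonempty subset of a finite $\F_q$-vector space $U$, and let $W_0\le U$ have codimension $m$. Let $f\colon\F_q\to[0,1]$ satisfy $\sum_yf(y)\le1$, and let $0<p\le1$ and $r\ge0$. Let $\cX$ be a set of linear functionals on $U$ that agree on $W_0$. Suppose that
\[
\E_{a\in A}\bigl[f(x(a))\,1_{\{a\notin W\}}\bigr]\ge p
\]
for every $x\in\cX$ and every $W\le U$ of codimension greater than $r$. Then $|\cX|\le p^{-m}\max(1,pq)^r$.
\end{lemma}
\begin{proof}
We use induction on $m$. If $m\le r$, then $|\cX|\le q^m=p^{-m}(pq)^m$ suffices. Otherwise, take $W=W_0$ and sum over $x\in\cX$:
\[
p|\cX|\le\E_{a\in A}\Bigl[1_{\{a\notin W_0\}}\sum_yf(y)\,|\{x\in\cX:x(a)=y\}|\Bigr].
\]
For $a\notin W_0$, the functionals in each set on the right agree on $W_0+\F_qa$, which has codimension $m-1$. By induction, the right side is at most $p^{-(m-1)}\max(1,pq)^r$.
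\end{proof}

\section{List-Recovery from Erasures over Prime Fields}\label{sec:erasures}

We work in the erasure regime. Put $\delta=\gamma/4000$, let $K$ be a sufficiently large constant depending on $\gamma$, and put $Q=K\ell^2$. For a list $A$, let $d(A)$ be the dimension of its affine hull. Let $r(A)$ be the largest codimension, within this hull, of an affine subspace of density at least $1/Q$ in $A$. Both quantities are invariant under translation.

\subsection{Comparing a List with a Sublist}

\begin{lemma}\label{lem:fibercount}
Let $A$ be a list containing $0$, let $r\ge r(A)$ and $w\ge1/\ell$, and let $W_0\le\Sp A$ have codimension $m$. Among the functionals on $\Sp A$ with a given restriction to $W_0$, at most $q^{r+2}w^{-m}$ have a fiber of density at least $w$ in $A$.
\end{lemma}
\begin{proof}
We may assume $w\le1$. There are $q$ choices for the value on the fiber. Apply Lemma~\ref{lem:count} with $f$ the indicator of this value and $p=w-1/Q\ge w(1-\frac1{K\ell})$. Since $m\le D=O(\ell\log q)$ and $K$ is large, $p^{-m}\le w^{-m}e^{2D/(K\ell)}\le qw^{-m}$.
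\end{proof}

\begin{lemma}\label{lem:nested}
Let $B\subseteq A$ be lists, and let $r\ge\max(1,r(A),r(B))$ be an integer. Then
\[
\min\bigl(d(B),\,d(A)-d(B)\bigr)<Kr\log q.
\]
\end{lemma}
\begin{proof}
Translate so that $0\in B$. Put $U=\Sp A$, $W_0=\Sp B$, $d=\dim U$, $k=\dim W_0$, and $m=d-k$. Suppose that $k,m\ge Kr\log q$. We count the functionals $x$ on $U$ with $|x(A)|\le\ell$ in three classes.

\emph{Class 1: some fiber of $x$ has density at least $2/\ell$ in $A$.} By Lemma~\ref{lem:fibercount}, there are at most $q^{r+2}(\ell/2)^d$ such $x$.

\emph{Class 2: $|x(B)|\le(1-\delta)\ell$.} Apply Lemma~\ref{lem:fibercount} to $B$, and then to $A$ with the restriction to $W_0$ given. There are at most $q^{2r+4}(1-\delta)^k\ell^d$ such $x$.

\emph{Class 3: the remaining $x$.} By Lemma~\ref{lem:fibercount}, there are at most $q^{r+2}\ell^k$ choices for $x|_{W_0}$. Fix one. It determines $T=x(B)$. The set $x(A)\setminus T$ has at most $\delta\ell$ values, each with a fiber of density less than $2/\ell$. So $x(a)\in T$ for at least a $1-2\delta$ fraction of $a\in A$.

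Put $m'=m-r$ and $t=\lfloor m/10\rfloor\ge m/20$. For every sequence $a_1,\dots,a_{m'}\in A$ that is independent modulo $W_0$, fix a complement $W_1\supseteq W_0$ of its span in $U$. Thus $\dim(W_1/W_0)=r$, and the $a_j$ form a basis of $U/W_1$. Call $(a_1,\dots,a_{m'},v_1,\dots,v_t)\in A^{m'+t}$ \emph{admissible} if the $a_j$ are independent modulo $W_0$ and the coordinate vectors of $v_1,\dots,v_t$ in this basis form a doubly independent matrix. We count pairs consisting of a functional $x$ and an admissible sequence that $x$ maps into $T$.

Given $x$, choose the terms one at a time. Each $a_j$ must avoid a subspace of codimension $m-j+1>r$. For each $v_j$, use Lemma~\ref{lem:extend} and split the basis into two halves. It suffices for $v_j$ to avoid two subspaces of codimension at least $\lfloor m'/2\rfloor-3t$, and this exceeds $r$ because $m>10r$. So every term has at least $(1-2\delta-2/Q)|A|\ge(1-3\delta)|A|$ choices.

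Given the sequence, there are $q^r$ choices for $x|_{W_1}$. Each one fixes the shift $y$ in the relation $(x(v_j))_j=M(x(a_j))_j+y$, where $M$ is the doubly independent matrix. By Lemma~\ref{lem:double} and \eqref{eq:energyT}, there are then at most $e^{-\gamma t/12}\ell^{m'}$ choices for $(x(a_j))_j$, and these determine $x$. Hence the number of $x$ in this class with the given restriction to $W_0$ is at most
\[
(1-3\delta)^{-2m}q^re^{-\gamma m/240}\ell^m\le q^re^{-\delta m}\ell^m.
\]

In total there are at most $3q^{2r+4}e^{-\delta\min(k,m)}\ell^d\le e^{-1/\gamma}\ell^d$ functionals, since $K$ is large. Every unerased coordinate restricts to one of them. Let $\alpha'\le\alpha$ be the fraction of erased coordinates. Labeling coordinates as erased or unerased, \eqref{eq:label} gives
\[
H(U)\le\log2+\alpha'd\log q+(1-\alpha')(d\log\ell-1/\gamma)\le hd+\log2-1.
\]
This is impossible, because $V$ is entropic.
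\end{proof}

\subsection{The List-Size Bound}

\begin{theorem}[list recovery with erasures]\label{thm:erasures}
Let $q$ be prime, $2\le\ell\le(1-\gamma)q$, $0\le\alpha\le1-\gamma$, and $0<\eps<R^*$. For all sufficiently large $n$, with probability at least $1-q^{-\eps n/2}$, a random linear code of rate $R^*-\eps$ is $(\alpha,\ell,L)$-list-recoverable from erasures with $L=q^{O(\log^2\ell)}/\eps$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:cover}, it suffices to show that every list $A_0$ has size $q^{O(\log^2\ell)}$. As long as $r_j=r(A_j)\ge1$, let $A_{j+1}$ be the intersection of $A_j$ with an affine subspace that attains $r(A_j)$. Then $|A_{j+1}|\ge|A_j|/Q$ and $d(A_{j+1})\le d(A_j)-r_j$.

Put $N=\lceil2K\log q\rceil$, and let $r\ge1$ be a power of two. Suppose that $2N$ indices $j_1<\dots<j_{2N}$ all have $r/2<r_j\le r$. Then $A=A_{j_1}$ and $B=A_{j_{N+1}}$ satisfy $d(A)-d(B)\ge Nr/2$ and $d(B)\ge Nr/2$, contrary to Lemma~\ref{lem:nested}. So $O(\log q\log\ell)$ indices have $r_j\le\ell$. At most $D/\ell=O(\log q)$ indices have $r_j>\ell$.

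After $O(\log q\log\ell)$ steps we therefore reach a list $A$ with $r(A)=0$. Translate it so that $0\in A$. Every unerased coordinate has a fiber of density at least $1/\ell\ge1/Q$, so it is constant on $A$, and hence zero. With $d=\dim A$, \eqref{eq:label} gives $hd\le H(A)\le\log2+\alpha d\log q$. Thus $d\le1/\gamma$, and
\[
|A_0|\le Q^{O(\log q\log\ell)}q^{1/\gamma}=q^{O(\log^2\ell)}.\qedhere
\]
\end{proof}

\section{List-Recovery from Errors over Arbitrary Fields}\label{sec:errors}

We now work in the error regime. Put $c=\gamma^2/2$. Let $\delta\le c/8$ be a sufficiently small positive constant depending on $\gamma$, and let $K\ge2/\delta^2$ be sufficiently large in terms of $\delta$. Put
\[
s=K\log q,\qquad\Gamma=\log(2\ell)\log q.
\]
Our goal is to bound the size of a list by $e^{O(\Gamma)}$. The constants in terms of the form $O(\delta)$ do not depend on $\delta$ or $K$.

\subsection{Spread Lists and Their Excess}

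For a list $A$, let $w_{A,i}(y)$ be the fraction of $a\in A$ with $a_i=y$, and let $g_{A,i}=\sum_{y\in T_i}w_{A,i}(y)$. Since $A$ lies in a ball of radius $\rho$, we have $\E_ig_{A,i}\ge1-\rho$. Define
\[
z(A)=\E_i\Bigl[(1-g_{A,i})\log q+\sum_{y\in T_i}w_{A,i}(y)\log\frac1{w_{A,i}(y)}\Bigr].
\]
If $\dim A\ge1$, the \emph{excess} of $A$ is $\Delta(A)=H(A)/\dim A-z(A)$.

The function $\phi(g)=(1-g)\log q+g\log(\ell/g)$ is concave, and it is decreasing on $[\ell/q,1]$. Hence $z(A)\le\E_i\phi(g_{A,i})\le\phi(1-\rho)$. Moreover,
\begin{equation}\label{eq:gap}
h-\phi(1-\rho)=\rho\log\frac{1-\ell/q}{\rho}\ge\gamma\log(1+\gamma)\ge c.
\end{equation}
Since $V$ is entropic, it follows that
\begin{equation}\label{eq:excess}
z(A)\le h\qquad\text{and}\qquad\Delta(A)\ge c.
\end{equation}

\begin{definition}
A list $A$ of dimension $d\ge1$ is \emph{$\sigma$-spread} if every $W\le\Sp A$ has density at most $2\exp(-\sigma\codim(W)/d)$ in $A$. It is \emph{strongly $\sigma$-spread} if this holds without the factor $2$. It is \emph{good} if it is $s$-spread and $d\ge s$.
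\end{definition}

\begin{lemma}\label{lem:encode}
Let $A$ be $\sigma$-spread, where $\sigma\ge s$ and $d=\dim A\ge s$. Let $B\subseteq A$, possibly empty, and put $m=d-\dim B$. For each $i$, let $f_i$ be the indicator of a field element or, if $B\neq\emptyset$, the function $w_{B,i}$. Let $p_i\in[1/q,1]$ and $\tau_i\ge0$. Suppose that for each $i$, either $p_i=1/q$ or
\begin{equation}\label{eq:robust}
\E_{a\in A}\bigl[f_i(a_i)1_{\{a\notin N\}}\bigr]\ge p_i\quad\text{for every $N\subseteq A$ of density at most }e^{-\tau_i}.
\end{equation}
Then
\[
H(A)\le H(B)+\E_i\Bigl[m\log\frac1{p_i}+\frac{d\tau_i}{\sigma}\log(qp_i)\Bigr]+\delta d.
\]
\end{lemma}
\begin{proof}
Give all coordinates with $p_i=1/q$ one label. For them we use the trivial count $q^m$. Label every other coordinate by the choice of $f_i$ (there are $q+1$ options) and by the integers
\[
r_i=\min\bigl(d,\lfloor d(\tau_i+\log2)/\sigma\rfloor\bigr),\qquad j_i=\lceil d\log(1/p_i)\rceil.
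\]
The label and $X_i|_{\Sp B}$ determine the function $f_i$. A subspace of codimension greater than $r_i$ has density at most $e^{-\tau_i}$ in $A$. So Lemma~\ref{lem:count} applies with $W_0=\Sp B$, $r=r_i$, and $p=e^{-j_i/d}\le p_i$. The logarithm of the resulting count is at most
\[
m\log\frac1{p_i}+1+\frac{d(\tau_i+\log2)}{\sigma}\log(qp_i).
\]
There are at most $1+(q+1)(d+1)(d\log q+2)$ labels. Since $d,\sigma\ge K\log q$ and $K$ is large, the logarithm of this number plus $1+d(\log2)(\log q)/\sigma$ is at most $\delta d$. Now apply \eqref{eq:label}.
\end{proof}

\begin{lemma}\label{lem:onescale}
Let $A$ be $\sigma$-spread, where $\sigma\ge s$ and $d=\dim A\ge s$. Then
\begin{enumerate}
\item[(a)] $\Delta(A)\le2\Gamma/\sigma$;
\item[(b)] $\E_i[g_{A,i}\log(1/g_{A,i})]=O(\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $w_i=w_{A,i}$ and $g_i=g_{A,i}$, and put $u_i=-\log\max_yw_i(y)\in[0,\log q]$. Choose any $v_i\in[u_i,\log q]$. Apply Lemma~\ref{lem:encode} with $B=\emptyset$, with $f_i$ the indicator of a most frequent value, and with
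\[
p_i=\max\bigl(1/q,(1-\delta)e^{-v_i}\bigr),\qquad\tau_i=v_i+\log(1/\delta).
\]
We have $\log(1/p_i)\le v_i+2\delta$, $\log(qp_i)\le\log q-v_i$, and $\log(1/\delta)/K\le\delta$. Hence
\begin{equation}\label{eq:fiber}
\frac{H(A)}d\le\E_i\Bigl[v_i+\frac{v_i(\log q-v_i)}{\sigma}\Bigr]+4\delta.
\end{equation}

(a) Take $v_i=u_i$. The bracket in \eqref{eq:fiber} is at most $\log q$, and also at most $u_i(1+(\log q)/\sigma)$. Average these two bounds with weights $1-g_i$ and $g_i$, and use
\[
g_iu_i\le\sum_{y\in T_i}w_i(y)\log\frac1{w_i(y)}\le g_i\log\frac{\ell}{g_i}\le\log(2\ell).
\]
This gives $\Delta(A)\le\Gamma/\sigma+4\delta$. By \eqref{eq:excess}, $4\delta\le\Delta(A)/2$.

(b) Put $\Lambda=\log(q/\ell)$ and $\psi(g)=\log\max(1,gq/\ell)\le\Lambda$. Take $v_i=\log q-\psi(g_i)$, which is at least $u_i$. Since $v_i/\sigma\le1/K\le\delta$, \eqref{eq:fiber} gives
\[
h\le\log q-\E_i\psi(g_i)+\delta\Lambda+4\delta.
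\]
The function $g\psi(g)$ is convex and nondecreasing, so \eqref{eq:gap} gives
\[
h\ge c+\log q-(1-\rho)\psi(1-\rho)\ge c+\log q-\E_i[g_i\psi(g_i)].
\]
Together these yield $\E_i[(1-g_i)\psi(g_i)]+c/2\le\delta\Lambda$. In particular, $\Lambda\ge c/(2\delta)$.

If $g\ge e^{-\Lambda/2}$, then $g\log(1/g)\le1-g\le2(1-g)\psi(g)/\Lambda$. If $0<g<e^{-\Lambda/2}$, then $g\log(1/g)\le1/\log(1/g)\le2/\Lambda$. So the expectation in (b) is at most $2\delta+4\delta/c$.
\end{proof}

\subsection{Comparing a List with Its Sublists}

We next use Lemma~\ref{lem:encode} with $f_i=w_{B,i}$. The following lemma supplies $p_i$ and $\tau_i$.

\begin{lemma}\label{lem:variational}
Let $\mu$ be uniform on a finite set $A$, let $F\colon A\to[0,1]$, and let $\pi$ be a distribution on $A$ supported where $F>0$. There are $p\in(0,1]$ and $\tau>0$ such that $\E_\mu[F\,1_{A\setminus N}]\ge p$ whenever $\mu(N)\le e^{-\tau}$, and
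\[
\log\frac1p+\delta^2\tau\le\E_\pi\log\frac1F+(1+2\delta)\KL(\pi\|\mu)+5\delta.
\]
\end{lemma}
\begin{proof}
Represent the elements of $A$ by equal subintervals of $[0,1]$, ordered so that $F$ is nonincreasing. Regard $\pi$ as having constant density on each subinterval. Put $P(x)=\int_x^1F$. For $0<x<1$ with $P(x)>0$, the pair $p=P(x)$, $\tau=\log(1/x)$ has the first required property. Let $\Phi$ be the infimum of $\log(1/p)+\delta^2\tau$ over these pairs. Then $P(x)\le e^{-\Phi}x^{-\delta^2}$ for all $x$, so
\[
\int_0^1F(x)x^\delta\,dx=\delta\int_0^1x^{\delta-1}P(x)\,dx\le\frac{e^{-\Phi}}{1-\delta}.
\]
By Jensen's inequality, $\E_\pi\log G\le\KL(\pi\|\mu)+\log\int_0^1G$ for every $G\ge0$. Taking $G=F(x)x^\delta$ and then $G=x^{-1/2}$ gives
\[
\Phi\le\E_\pi\log\frac1F+\KL(\pi\|\mu)+\delta\,\E_\pi\log\frac1x+2\delta,
\qquad
\E_\pi\log\frac1x\le2\KL(\pi\|\mu)+2.
\]
Combine these, and choose a pair within $\delta$ of the infimum.
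\end{proof}

\begin{lemma}\label{lem:twoscale}
Suppose that a good list $A$ is partitioned into good lists $B$, each with $\dim B\le\delta\dim A$ and $\Delta(B)\le\lambda$. Then $\Delta(A)\le3\delta\lambda+O(\delta)$.
\end{lemma}
\begin{proof}
Put $d=\dim A$. Fix a part $B$, and put $m=d-\dim B\ge d/2$. Write $g_i=g_{B,i}$ and
\[
\xi_i=\sum_{y\in T_i}w_{B,i}(y)\log\frac1{w_{A,i}(y)},\qquad
\kappa_i=\sum_{y\in T_i}w_{B,i}(y)\log\frac{w_{B,i}(y)}{w_{A,i}(y)}.
\]
Let $\tilde z(B)=\E_i[(1-g_i)\log q+\xi_i]$ and $\kappa(B)=\E_i\kappa_i=\tilde z(B)-z(B)$. The log-sum inequality gives $\kappa_i\ge g_i\log g_i$, so $\kappa(B)\ge-1$.

Consider a coordinate with $g_i>0$. Put $F(a)=w_{B,i}(a_i)$. Let $\pi$ be the distribution obtained by drawing $y$ from $w_{B,i}$ conditioned on $T_i$, and then drawing a uniform $a\in A$ with $a_i=y$. With $\mu$ uniform on $A$,
\[
\E_\pi\log\frac1F=\frac{\xi_i-\kappa_i}{g_i},\qquad
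\KL(\pi\|\mu)=\frac{\kappa_i}{g_i}+\log\frac1{g_i}.
\]
So Lemma~\ref{lem:variational} gives $p_i,\tau_i$ that satisfy \eqref{eq:robust} for $f_i=w_{B,i}$, with
\[
\log\frac1{p_i}+\delta^2\tau_i\le Y_i:=\frac{\xi_i+2\delta\kappa_i}{g_i}+2\log\frac1{g_i}+5\delta.
\]
If $Y_i\ge\log q$, or if $g_i=0$, use $p_i=1/q$ and $\tau_i=0$ instead.

Apply Lemma~\ref{lem:encode} with $\sigma=s$. We have $(d/s)\log q\le2m/K\le\delta^2m$. Also $\min(\log q,Y_i)\le(1-g_i)\log q+g_iY_i$. So for every $i$, the bracket in that lemma is at most
\[
m\Bigl((1-g_i)\log q+\xi_i+2\delta\kappa_i+2g_i\log\frac1{g_i}+5\delta\Bigr).
\]
Lemma~\ref{lem:onescale}(b), applied to $B$, now gives
\[
H(A)\le H(B)+m\bigl(\tilde z(B)+2\delta\kappa(B)\bigr)+O(\delta)d.
\]
Since $\kappa(B)\ge-1$, we have $m\kappa(B)\le d(\kappa(B)+1)$ and
\[
H(B)=\dim B\cdot\bigl(z(B)+\Delta(B)\bigr)\le\dim B\cdot\tilde z(B)+\delta d(1+\lambda).
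\]
Therefore
\begin{equation}\label{eq:perpart}
H(A)/d\le\tilde z(B)+2\delta\kappa(B)+\delta\lambda+O(\delta).
\end{equation}

Now choose the part $B$ with probability $|B|/|A|$. Then $\E_Bw_{B,i}=w_{A,i}$, so $\E_B\tilde z(B)=z(A)$. Each part has $z(B)=H(B)/\dim B-\Delta(B)\ge h-\lambda$. By \eqref{eq:excess}, it follows that $\E_B\kappa(B)=z(A)-\E_Bz(B)\le\lambda$. Averaging \eqref{eq:perpart} finishes the proof.
\end{proof}

We now fix $\delta$ small enough that the bound in Lemma~\ref{lem:twoscale} is less than $\lambda/2$ for all $\lambda\ge2c$. Then we fix $K$. Both depend only on $\gamma$.

\subsection{The List-Size Bound}

The recursion needs a way to pass to spread lists, and a base case.

\begin{lemma}\label{lem:extract}
Let $A$ be a list of dimension $d$, and let $1\le k\le d$ and $\sigma>0$. There is a sublist $A'$ that either has dimension at most $k$ or is strongly $\sigma$-spread, with
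\[
|A'|\ge|A|\Bigl(\frac{\max(k,\dim A')}{ed}\Bigr)^{\sigma}.
\]
\end{lemma}
\begin{proof}
While the current list has dimension $d_1>k$ and is not strongly $\sigma$-spread, intersect it with a subspace that violates the definition. If the new list has dimension $d_2$, then $d_2<d_1$, and the fraction retained is at least
\[
e^{-\sigma(1-d_2/d_1)}\ge\max\bigl((d_2/d_1)^\sigma,e^{-\sigma}\bigr).
\]
Use the first bound for steps with $d_2>k$, where the product telescopes. Use the second for the last step if it has $d_2\le k$.
\end{proof}

\begin{lemma}\label{lem:base}
Every list of dimension at most $s$ has size $e^{O(\Gamma)}$.
\end{lemma}
\begin{proof}
Put $w=c/(2\ell\log q)$. If $2/w>\sqrt q$, then $\log q=O(\log2\ell)$, and the trivial bound $q^s$ suffices. So assume $2/w\le\sqrt q$. Apply the following operations to the current list $A$ for as long as possible.
\begin{enumerate}
\item[(i)] If some coordinate is not identically zero on $A$ and has a fiber of density at least $1/(8\ell)$, pass to this fiber and translate it to contain $0$.
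\item[(ii)] If some subspace of dimension less than $(\dim A)/2$ has density greater than $w/2$, intersect $A$ with it.
\end{enumerate}
Operation (i) lowers the dimension, because the coordinate vanishes on the new list. Operation (ii) at least halves it. So the size shrinks by a total factor of at most
\[
(8\ell)^s(2/w)^{1+\log_2s}=e^{O(\Gamma)}.
\]
It remains to show that the final list $A$ has dimension $k=O(1)$. Assume $k\ge8$, write $g_i=g_{A,i}$, and sort the coordinates into three classes.

The first class consists of the coordinates that vanish on $A$. They have just one restriction to $\Sp A$. The second class consists of the other coordinates with $g_i\le c/(2\log q)$. They have at most $q^k\le q^{(1-g_i)k}e^{ck/2}$ restrictions.

Each remaining coordinate has a fiber of density at least $g_i/\ell\ge w$. It also has $g_i<1/8$, because (i) does not apply. Because (ii) does not apply, we may use Lemma~\ref{lem:count} with $W_0=0$, $r=k/2$, $p=w/2\ge q^{-1/2}$, and $f$ the indicator of one of $q$ values. So the third class has at most $q(q/p)^{k/2}\le q^{3k/4+1}\le q^{(1-g_i)k}$ restrictions.

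By \eqref{eq:label}, $H(A)\le\log3+k(\rho\log q+c/2)$. By \eqref{eq:gap}, $H(A)\ge hk\ge k(\rho\log q+c)$. Thus $k\le(2\log3)/c$.
\end{proof}

\begin{theorem}[list recovery with errors]\label{thm:errors}
Let $q$ be a prime power, $\ell\ge1$, $\gamma\le\rho\le1-\ell/q-\gamma$, and $0<\eps<R^*$. For all sufficiently large $n$, with probability at least $1-q^{-\eps n/2}$, a random linear code of rate $R^*-\eps$ is $(\rho,\ell,L)$-list-recoverable from errors with $L=q^{O(\log2\ell)}/\eps$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:cover}, it suffices to show that every list $A_0$ has size $e^{O(\Gamma)}$. Put $\lambda_j=2^jc$. We construct lists $A_0\supseteq A_1\supseteq\cdots$, and stop as soon as we reach a list of dimension at most $s$. Until then, we maintain the invariant
\begin{equation}\label{eq:invariant}
\text{every good sublist of $A_j$ has excess at least }\lambda_j.
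\end{equation}
It holds for $j=0$ by \eqref{eq:excess}. Round $j$ has three steps.

\emph{Step 1: pass to a spread list.} Apply Lemma~\ref{lem:extract} to $A_j$ with $\sigma=k=s$. Unless we stop, we obtain a strongly $s$-spread list $A$ of dimension $d>s$. By \eqref{eq:invariant} and Lemma~\ref{lem:onescale}(a),
\begin{equation}\label{eq:sbound}
s\le2\Gamma/\lambda_j.
\end{equation}

\emph{Step 2: delete low-dimensional sublists of small excess.} Take a maximal family of pairwise disjoint good sublists $B\subseteq A$ with $\dim B\le\delta d/2$ and $\Delta(B)<2\lambda_j$. Let $A^\circ$ be their union. We claim that $|A^\circ|<|A|/2$.

Suppose not. Since $A$ is strongly $s$-spread, $\dim A^\circ\ge d(1-(\log2)/s)\ge d/2$. Also $\dim A^\circ\ge s$, because $A^\circ$ contains a good list. For $W\le\Sp A^\circ$ we have
\[
|A^\circ\cap W|\le|A|e^{-s(1-\dim W/d)}\le2|A^\circ|e^{-s(1-\dim W/\dim A^\circ)}.
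\]
So $A^\circ$ is good. Lemma~\ref{lem:twoscale} with $\lambda=2\lambda_j$ gives $\Delta(A^\circ)<\lambda_j$, contrary to \eqref{eq:invariant}. This proves the claim. Put $A'=A\setminus A^\circ$.

\emph{Step 3: reduce the dimension.} Put $k=\max(s,\delta d/2)$ and $\sigma=3\Gamma/\lambda_j$. By \eqref{eq:sbound}, $\sigma\ge s$. If $\dim A'\le k$, let $A_{j+1}=A'$. Otherwise, obtain $A_{j+1}$ by applying Lemma~\ref{lem:extract} to $A'$ with these $k$ and $\sigma$.

A $\sigma$-spread sublist of dimension greater than $k$ would be good, and by Lemma~\ref{lem:onescale}(a) it would have excess at most $2\lambda_j/3$. This is excluded by \eqref{eq:invariant}. Hence
\[
\dim A_{j+1}\le k,\qquad|A_{j+1}|\ge\frac{|A|}2\Bigl(\frac\delta{2e}\Bigr)^{3\Gamma/\lambda_j}.
\]
If we do not stop here, then $\dim A_{j+1}\le\delta d/2$. By the maximality in Step 2, \eqref{eq:invariant} then holds for $j+1$.

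The process ends because the dimension decreases. We add up the logarithms of the factors lost, assuming $\dim A_0>s$. The dimension ratios from Step 1 telescope and contribute at most $s\log(D/s)$. Step 1 contributes a further $s$ in each round. By \eqref{eq:sbound}, a round that gets past Step 1 therefore contributes $O(\Gamma/\lambda_j)$ apart from the telescoping term, Steps 2 and 3 included. At most one round ends at Step 1. Since $D/s=O(\ell)$, the total is at most
\[
s\log(D/s)+s+\sum_{j\ge0}O\Bigl(\frac{\Gamma}{2^jc}\Bigr)=O(\Gamma).
\]
The final list has size $e^{O(\Gamma)}$ by Lemma~\ref{lem:base}.
\end{proof}

\section{Lower Bounds}

Part (a) below is the disjoint-support argument of \cite{CZ25,LS25}, evaluated at our parameters. Part (b) builds on the subfield construction of \cite{GLM+22}. We use random additive subgroups in place of multiples of a subfield, and we allow errors.

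\begin{theorem}\label{thm:lower}
Let $q$ be sufficiently large in terms of $\gamma$, let $2\le\ell\le q^{1-\gamma}$ and $0<\eps\le1/\log q$, and let $n$ be sufficiently large.
\begin{enumerate}
\item[(a)] In either regime, for every linear code of dimension at least $\lfloor(R^*-\eps)n\rfloor$, some target contains $q^{\Omega(1)}$ codewords.
\item[(b)] In the error regime, let $p$ be the characteristic of $\F_q$, and suppose that $p^k\le\ell\le2p^k$ for some integer $k\ge1$. With probability $1-o(1)$ as $n\to\infty$, some target contains $q^{\Omega(\log\ell)}$ codewords of a random linear code of rate $R^*-\eps$.
\end{enumerate}
\end{theorem}

For $p=2$, the condition in (b) holds for every $\ell\ge2$, which gives Theorem~\ref{thm:lower-intro}.

\begin{proof}
Write $\rho$ for the radius in both regimes. By \eqref{eq:h}, $h\le\rho\log q+(1-\rho)\log\ell+\log2$. So $R^*>1/\log q$ for large $q$, and $m=\lceil(1-R^*+\eps)n\rceil$ satisfies
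\begin{equation}\label{eq:checks}
m\log q\le n\bigl(\rho\log q+(1-\rho)\log\ell+\log2+1\bigr)+\log q.
\end{equation}

(a) The code has codimension at most $m$. Fix a set $J$ of $\lfloor\rho n\rfloor$ coordinates. If a nonzero codeword is supported on $J$, then its $q$ multiples lie in one target. Otherwise $m\ge|J|$. By \eqref{eq:checks}, we can choose
\[
t=\Bigl\lfloor\frac{\log q}{\log\ell+2/\gamma}\Bigr\rfloor\ge1
\]
disjoint blocks of size $m-|J|+1$ outside $J$. For each block, some nonzero codeword is supported on its union with $J$, and this codeword does not vanish on the block. Combine these $t$ codewords with coefficients from a fixed set of size $\ell$. We get $\ell^t=q^{\Omega(1)}$ distinct codewords, which take at most $\ell$ values in each coordinate outside $J$.

(b) Put $\ell_0=p^k$. By (a), we may assume $\ell_0\ge e^{16/\gamma^2}$. Put $d=\lfloor\gamma^2k(\log q)/8\rfloor\ge2$. Define a random row vector $Y\in\F_q^d$ by choosing a uniform $k$-dimensional $\F_p$-subspace $G\subseteq\F_q$, and then choosing $d$ independent uniform elements of $G$. Let $(G',Y')$ be an independent copy. We claim that for all $N,N'\in\F_q^{d\times u}$ of rank $u\ge1$,
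\begin{equation}\label{eq:collision}
\Pr[YN=Y'N']\le\ell_0^{-u}e^{-3u/\gamma}.
\end{equation}

By Cauchy--Schwarz, we may assume $N=N'$. Let $U$ be the column space of $N$, and let $\chi$ be a nontrivial additive character of $\F_q$. Then
\[
\Pr[YN=Y'N]=q^{-u}\sum_{v\in U}|\E\chi(Yv)|^2,
\qquad
\E\chi(Yv)=\Pr_G\bigl[\chi(v_jG)=\{1\}\text{ for all }j\bigr].
\]
The last probability cannot decrease when entries of $v$ are discarded. Some set of $u$ entries maps $U$ bijectively onto $\F_q^u$. So the collision probability is at most that of $u$ entries of $Y$, which equals $\E(|G\cap G'|/\ell_0^2)^u$.

Put $j=\lfloor\gamma k/4\rfloor$. The group $G$ has at most $\ell_0^j$ subspaces of codimension $j$, and each lies in $G'$ with probability at most $(\ell_0/q)^{k-j}\le q^{-3\gamma k/4}$. So $|G\cap G'|\le\ell_0^{1-\gamma/4}$ except with probability $q^{-\gamma k/2}$. The collision probability is therefore at most
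\[
\ell_0^{-u}\bigl(\ell_0^{-\gamma u/4}+q^{-\gamma k/2}\bigr)\le2\ell_0^{-u}e^{-4u/\gamma},
\]
which proves \eqref{eq:collision}.

Let $Z\in\F_q^{n\times d}$ have independent rows. The first $\lfloor\rho n\rfloor$ rows are uniform, and the others are distributed as $Y$. The $\F_p$-span of the columns of $Z$ always lies in a target. If $Z$ has rank $d$, this span has $p^d=q^{\Omega(\log\ell)}$ elements. For a parity-check matrix $P\in\F_q^{m\times n}$, define
\[
f(P)=q^{md}\Pr_Z[\,Z\text{ has rank $d$ and }PZ=0\,].
\]
It suffices to show that $f(P)>0$ with probability $1-o(1)$ for uniform $P$.

We have $\E f=\Pr[Z\text{ has rank }d]=1-o(1)$. In $\E f^2$, a pair $Z,Z'$ of rank-$d$ matrices whose column spaces meet in dimension $u$ has weight $q^{mu}$. For $u\ge1$, such a pair satisfies $ZN=Z'N'$ for some $N,N'\in\F_q^{d\times u}$ of rank $u$. By \eqref{eq:collision} and the independence of the rows,
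\[
\E f^2\le1+\sum_{u=1}^dq^{2du}\Bigl(q^{m-\lfloor\rho n\rfloor}\bigl(\ell_0e^{3/\gamma}\bigr)^{-(1-\rho)n}\Bigr)^u.
\]
By \eqref{eq:checks}, $\ell\le2\ell_0$, and $1-\rho\ge\gamma$, the expression in parentheses is at most $q^2e^{(2\log2+1-3)n}=o(1)$. So $\E f^2\le1+o(1)$, and Chebyshev's inequality finishes the proof.
\end{proof}

\end{document}
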